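\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\score}{score}
\newcommand{\W}{\mathrm{W}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tO}{\tilde{O}}

\title{Exact 1-Medians through Adaptive Sampling:\\
Subquadratic Smoothed Time in Every Sparse Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 1-median of a graph is the node of smallest average distance to the others, or equivalently, of largest closeness centrality. Sampling approximates it in near-linear time, but finding it exactly is believed to need quadratic time even in sparse graphs. Chechik, Cohen, and Kaplan suggested that realistic inputs separate the 1-median from most other nodes, and that adaptive sampling could exploit this.

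We show that a little noise in the edge lengths makes the \emph{exact} problem subquadratic in every sparse graph. Take any undirected graph with $m$ edges and multiply each length by an independent log-normal factor of magnitude $\sigma$. We find an exact 1-median of the resulting graph with $\tO(\sqrt m/\sigma)$ single-source distance computations in expectation, that is, in $\tO(m^{3/2}/\sigma)$ time. The factor $\sqrt m$ is optimal for algorithms based on such computations. The result extends to the $\kappa$ most central nodes, and the time becomes near-linear when the degrees and the diameter are small. The radius, which is subcubic equivalent to the 1-median in the worst case, stays hard under such perturbations. Our main tool is a new isolation theorem for sums of shortest-path distances.
\end{abstract}

\section{Introduction}

Closeness centrality \cite{Bavelas} ranks the nodes of a network by how near they are to everything else. For a connected undirected graph $G=(V,E)$ with $n$ nodes, $m$ edges, and positive edge lengths, let
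$$\W(v)=\sum_{u\in V}\dist(v,u)\ .$$
The centrality of $v$ is $(n-1)/\W(v)$. We write $\W_{(\kappa)}$ for the $\kappa$th smallest of the $n$ sums and consider two problems.
\begin{itemize}
\item {\em 1-median}: Find a node that minimizes $\W(v)$.
\item {\em Top-$\kappa$}: Find $\kappa$ nodes with the smallest sums, together with these sums.
\end{itemize}
Both are solved by $n$ single-source shortest paths (SSSP) computations, and in the worst case little better is expected in sparse graphs. The 1-median problem is subcubic equivalent to all-pairs shortest paths \cite{AGV}. An $O(n^{2-\delta})$ time algorithm for sparse unweighted graphs would refute the Hitting Set conjecture \cite[Theorem 1.10]{AVW}. The recent subcubic algorithm for all-pairs shortest paths \cite{AV} does not affect this quadratic barrier.

Approximation is much cheaper. Chechik, Cohen, and Kaplan \cite{CCK} estimate all the sums within relative error $\epsilon$ using $O(\epsilon^{-2}\log n)$ SSSP computations. In their Section 8.4 they observe that the difficult inputs are those in which many nodes nearly tie with the 1-median. They expect realistic inputs to be better separated, and suggest choosing the sample size adaptively. We ask whether such a separation can be proved without assuming anything about the topology, and whether it is strong enough to give the exact answer.

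We work in the framework of smoothed analysis \cite{ST}. An adversary chooses a simple connected graph with $n\geq 3$ nodes and {\em base lengths} $w_e\in[1,U]$. For $\sigma\in(0,1]$, the {\em $\sigma$-perturbed graph} has lengths
\begin{equation}\label{model:eq}
\ell_e=w_e\exp(\sigma\zeta_e)\ ,
\end{equation}
where the $\zeta_e$ are independent standard Gaussians. This models lengths, such as travel times or latencies, that carry a relative error of about $\sigma$. All distances refer to $\ell$ unless we say otherwise. The algorithm is given neither $w$ nor $\sigma$. Arithmetic on lengths has unit cost, and $\tO$ hides factors that are polylogarithmic in $nU$.

\subsection*{Previous work}

Uniform sampling was used by Indyk \cite{Indyk} and Thorup \cite{Thorup} to approximate the 1-median, and by Eppstein and Wang \cite{EW} to estimate all centralities with additive error. Relative error for all nodes was obtained by Cohen, Delling, Pajor, and Werneck \cite{CDPW}, who combined samples with nearby pivots, and was improved in \cite{CCK}.

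The subquadratic guarantees for exact computation that we are aware of all restrict the input. Sums of distances can be computed quickly in graphs of bounded treewidth and in planar graphs \cite{CK,Cabello}. Okamoto, Chen, and Li \cite{OCL} solve the top-$\kappa$ problem with $O(\kappa+n^{2/3}\log^{1/3}n)$ SSSP computations, under the assumption that the centralities are suitably spread out. Pruned searches \cite{BBCMM} work very well in practice but are quadratic in the worst case. Borassi, Crescenzi, and Trevisan \cite{BCT} analyzed them on random power-law graphs, and proved subquadratic bounds in some regimes. We know of no earlier subquadratic smoothed bound for arbitrary sparse graphs.

Our algorithm is assembled from familiar parts. It compares two nodes on a common sample, as in \cite{Indyk} and in the medoid algorithm of Baharav and Tse \cite{BT}. It uses pivots, as in \cite{CDPW}. It refines a net on the promising region, as in the zooming algorithm of Kleinberg, Slivkins, and Upfal \cite{KSU}. Our contribution is the proof that the promising region stays small.

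Statements that noise separates an optimum from its competitors go back to the isolation lemma \cite{MVV} and the winner gaps of Beier and V\"ocking \cite{BV}. These lose a factor that is polynomial in the number of variables. We cannot afford this, since resolving a relative gap of $1/\sqrt n$ by sampling already takes $n$ SSSP computations. We instead change many edge lengths at once while barely changing their distribution. This idea comes from fluctuation bounds in first-passage percolation; see Pemantle and Peres \cite{PP}, Chatterjee \cite{Chatterjee}, and Dembin, Elboim, and Peled \cite{DEP}. We also borrow from statistical physics the device of comparing two independent draws from a Gibbs distribution.

\subsection*{Contributions and overview}

Our main result concerns Algorithm~\ref{main:alg}, which is presented in Section~\ref{alg:sec}.

\begin{theorem}\label{main:thm}
Algorithm~\ref{main:alg} has the following guarantees.
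\begin{itemize}
\item On every input, it solves the top-$\kappa$ problem exactly with probability at least $1-n^{-4}$ over its own random choices.
\item On every $\sigma$-perturbed graph, it performs $\tO(\kappa^{3/4}\sqrt m/\sigma)$ SSSP computations in expectation.
\end{itemize}
In particular, it finds an exact 1-median in expected time $\tO(m^{3/2}/\sigma)$, using $O(n)$ working space.
\end{theorem}

The theorem does not come from a gap between the best and the second best node, because noise need not create one. A path with an even number of nodes has two 1-medians whatever its lengths are. In a perturbed unit cycle, the sums of adjacent nodes differ by a fraction $\tO(1/n)$. What noise does rule out is a large set of near-ties among nodes that are {\em far from each other}.

\begin{theorem}\label{iso:thm}
Fix $\rho,\theta>0$ and integers $\kappa\leq n$ and $k\geq 10^8\kappa\ln^2 n$. In a $\sigma$-perturbed graph, the probability that there are $k$ nodes at pairwise distances greater than $\rho$, each with $\W(v)\leq\W_{(\kappa)}+\theta$, is
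$$\tO\left(\frac{\theta}{\sigma\rho}\left(\frac1n\sqrt{\frac{\kappa m}{k}}+\Big(\frac{\kappa}{k}\Big)^{3/2}\right)+n^{-9}\right)\ .$$
\end{theorem}

A sample of size $k$ compares two nodes at distance $\rho$ up to an error of $\theta=\tO(n\rho/\sqrt k)$. For $\kappa=1$ and $k$ somewhat larger than $\sqrt m/\sigma$, Theorem~\ref{iso:thm} says that the nodes which survive such comparisons can be covered by $k$ balls of radius $\rho/2$. We can then halve $\rho$ and continue.

The proof has three ingredients. The first is a {\em stretch} of the ball of radius $r$ around a node $v$ (Section~\ref{slack:sec}). A stretch never lets $v$ overtake another node $y$, and it sets $v$ back in proportion to a nonnegative quantity that we call the {\em slack} of the pair. The second is that a stretch by a factor of about $1+\sigma/\sqrt B$ is statistically almost invisible, where $B$ counts only the edges of the shortest-path tree of $v$ that start in the ball (Section~\ref{cost:sec}). Together these show that two random near-optimal nodes rarely have large slack. The third ingredient is deterministic: many well-separated nodes always have large slack at one of two scales (Section~\ref{geometry:sec}). The delicate case is that of nodes that lie along a single route. There the first-order effects of a stretch cancel, and we use an inequality on triples of nodes.

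We obtain a stronger bound for graphs with few hubs and small diameter.

\begin{theorem}\label{small:thm}
Suppose that the diameter under the base lengths is at most $D_0$, that at most $h$ nodes have degree greater than $h$, and that $\sigma\leq 1/(20\ln n)$. For $\delta\in[1/n,1)$, with probability at least $1-\delta$, Algorithm~\ref{main:alg} performs $\tO(\kappa D_0+hD_0^2/(\sigma\delta)^2)$ SSSP computations.
\end{theorem}

The time is thus near-linear when $\kappa$, $h$, $D_0$, $1/\sigma$, and $1/\delta$ are polylogarithmic. For general graphs, we show in Section~\ref{hard:sec} that the factor $\sqrt m$ is needed at every density.

\begin{theorem}\label{lower:thm}
Let $n$ be large, $n\leq m\leq n^2$, and $0<\sigma\leq 1/(100\ln n)$. There is a graph with $\Theta(n)$ nodes and $O(m)$ edges with the following property. Suppose that an algorithm learns the lengths only through SSSP computations, and finds a 1-median of the $\sigma$-perturbed graph with probability at least $2/3$ for all base lengths in $[1,2]$. Then for some base lengths it performs $\Omega(\sqrt m/\log^4 n)$ SSSP computations in expectation.
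\end{theorem}

\section{Pruning the candidates}\label{alg:sec}

Algorithm~\ref{main:alg} runs {\em trials} with sample sizes $k=1,2,4,\ldots$. A trial keeps a set $C$ of candidates and proceeds in {\em rounds} of decreasing radius $\rho$. A round covers $C$ by pivots, whose sums are computed exactly, and uses the sample to estimate the difference between each candidate and its pivot. The trial is abandoned if a round needs more than $k$ pivots.

\begin{algorithm}[h]
\caption{Exact top-$\kappa$ nodes\label{main:alg}}
\DontPrintSemicolon
\KwIn{Connected undirected graph with positive lengths, parameter $\kappa$}
Run SSSP from any node, and let $\rho_0$ be the least power of two that is at least twice its eccentricity\;
\For{$k=1,2,4,\ldots$}{
 Draw $u_1,\ldots,u_k\in V$ uniformly and independently, and run SSSP from each\;
 $X(v)\gets\frac nk\sum_i\dist(v,u_i)$ for all $v\in V$\;
 $\eta\gets4\sqrt{(\ln n)/k}$;\quad $C\gets V$\;
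 \For{$\rho=\rho_0,\rho_0/2,\rho_0/4,\ldots$}{
  $S\gets\emptyset$\tcp*{Pivots of this round}
  \While{some $v\in C$ is at distance greater than $\rho$ from all nodes of $S$}{
   \lIf{$|S|=k$}{abandon the trial and go to the next $k$}
   Add $v$ to $S$, run SSSP from $v$, and compute $\W(v)$\;
  }
  \lIf{$S=C$}{\Return{the $\kappa$ nodes of $S$ with smallest $\W$, and their sums}}
  \ForEach{$v\in C$, with closest pivot $p\in S$}{$\hat{\W}(v)\gets\W(p)+X(v)-X(p)$}
  Let $\hat{\W}_{(\kappa)}$ be the $\kappa$th smallest of these estimates\;
  $C\gets\{v\in C\mid\hat{\W}(v)\leq\hat{\W}_{(\kappa)}+2\eta n\rho\}$\;
 }
}
\end{algorithm}

\paragraph*{Running time and space}
A trial ends at the latest when $\rho$ drops below the shortest edge length. If the total number of SSSP computations reaches $n$, we stop and compute all the sums directly, so there are never more than $2n$ of them. Each one is accompanied by $O(n)$ further work, and we store $O(1)$ numbers per node.

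\paragraph*{Correctness}
The following lemma gives the first part of Theorem~\ref{main:thm}.

\begin{lemma}\label{alg:lemma}
On every input, the following holds with probability at least $1-n^{-4}$. The output is correct. Moreover, if the trial with sample size $k$ is abandoned at radius $\rho$, then there are more than $k$ nodes at pairwise distances greater than $\rho$, each with
$$\W(v)\leq\W_{(\kappa)}+32\,n\rho\sqrt{(\ln n)/k}\ .$$
\end{lemma}
\begin{proof}
For all $v,p,u$ we have $|\dist(v,u)-\dist(p,u)|\leq\dist(v,p)$. By Hoeffding's inequality, $X(v)-X(p)$ is within $\eta n\dist(v,p)$ of $\W(v)-\W(p)$, except with probability $2e^{-k\eta^2/2}=2n^{-8}$. With probability at least $1-n^{-4}$ this holds for all pairs in all trials. Every estimate in a round of radius $\rho$ then has error at most $\eta n\rho$.

Suppose that $C$ contains all nodes with $\W(v)\leq\W_{(\kappa)}$ at the start of a round. Then $\hat{\W}_{(\kappa)}$ is within $\eta n\rho$ of $\W_{(\kappa)}$, so all these nodes survive the round. By induction the output is correct. Every survivor also has $\W(v)\leq\W_{(\kappa)}+4\eta n\rho$.

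The first round uses one pivot, since $\rho_0$ is at least the diameter. A later round of radius $\rho$ is abandoned only after it finds $k+1$ candidates at pairwise distances greater than $\rho$. They all survived the round of radius $2\rho$, which gives the claim.
\end{proof}

\section{Stretching a ball}\label{stretch:sec}

From now on $L=10\ln n$. The {\em ball} of radius $r$ around $v$ is the set of nodes at distance less than $r$ from $v$. Almost surely, shortest paths are unique and no two nodes are at the same distance from a third, and we assume this throughout. We denote by $P(y,u)$ the shortest path from $y$ to $u$, and by $T_v$ the shortest-path tree rooted at $v$.

\subsection{A convenient form of the noise}\label{noise:sec}

Let $\sigma_0=\min\{\sigma,1/(2L)\}$. We write $\sigma\zeta_e$ as a sum of independent Gaussians with variances $\sigma^2-\sigma_0^2$ and $\sigma_0^2$, condition on the first, and absorb it into $w_e$. This changes nothing when $\sigma\leq1/(2L)$. Our proof of Theorem~\ref{iso:thm} works for arbitrary positive base lengths, so we may take $\ell_e=w_e\exp(\sigma_0\zeta_e)$.

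Next, we replace the Gaussian density of $\zeta_e$ by the density proportional to $e^{-\psi(z)}$, where $\psi(z)=z^2/2$ for $|z|\leq L$ and $\psi(z)=L|z|-L^2/2$ otherwise. Let $\mathcal{G}$ be the event that $|\zeta_e|\leq L$ for all $e$. Under both laws $\mathcal G$ fails with probability at most $2me^{-L^2/2}\leq n^{-48}$, and conditioned on $\mathcal G$ the laws agree. The replacement therefore changes any probability by at most $n^{-40}$. On $\mathcal G$, every distance is within a factor of $2$ of the corresponding base distance.

The density $f$ of $\ln\ell_e$ now has a logarithm that is concave and $\Lambda$-Lipschitz, where
$$1\leq\Lambda=L/\sigma_0\leq 2L^2/\sigma\ .$$
Let $h_e(x)$ be the hazard rate of $\ell_e$, that is, its density at $x$ divided by $\Pr[\ell_e>x]$.

\begin{lemma}\label{hazard:lemma}
Let $x>0$ and $c\geq1$.
\begin{itemize}
\item[(a)] $|\ln h_e(cx)-\ln h_e(x)|\leq(2\Lambda+1)\ln c$.
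\item[(b)] The law of $c\,\ell_e$ given $\ell_e>x$ stochastically dominates the law of $\ell_e$ given $\ell_e>cx$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\bar F(z)=\int_0^\infty f(z+s)\,ds$. Then $\ln\bar F$ is $\Lambda$-Lipschitz as well, and (a) follows from $h_e(x)=f(\ln x)/(x\bar F(\ln x))$. The tail function of a log-concave density is log-concave. Hence for $y\geq x$ we have $\bar F(\ln cy)/\bar F(\ln cx)\leq\bar F(\ln y)/\bar F(\ln x)$, which is (b).
\end{proof}

\subsection{The slack of a pair}\label{slack:sec}

Fix a node $v$, a radius $r>0$, and $\tau>0$, and write $t_u=\dist(v,u)$. For an edge $e=\{a,b\}$ define
$$\lambda_e=\frac{\min\{t_b,r\}-\min\{t_a,r\}}{t_b-t_a}\in[0,1]\ ,\qquad \ell^+_e=(1+\tau\lambda_e)\,\ell_e\ .$$
If we interpolate $t$ linearly along $e$, then $\lambda_e$ is the fraction of $e$ on which $t<r$. We call $\ell^+$ the {\em stretch} around $v$, and mark quantities computed from it with a superscript $+$.

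Let $\Phi(t)=t+\tau\min\{t,r\}$. Then
\begin{equation}\label{phi:eq}
|\Phi(t_b)-\Phi(t_a)|=(1+\tau\lambda_e)\,|t_b-t_a|\ .
\end{equation}
The right-hand side equals $\ell_e^+$ on the edges of $T_v$ and is smaller than $\ell_e^+$ on the other edges. So the stretch preserves $T_v$, and $\dist^+(v,u)=\Phi(t_u)$.

For a second node $y$, let $D=\dist(v,y)$, and let $\gamma=1$ if $D\leq r$ and $\gamma=r/D$ otherwise. For each $u\in V$ define
$$c_u=\sum_{e\in P(y,u)}\lambda_e\ell_e\ ,\qquad \Delta_u=t_u-\dist(y,u)\in[-D,D]\ ,$$
$$g_u(v,y)=\min\{t_u,r\}-c_u-\gamma\Delta_u\ .$$
The {\em slack} of the ordered pair $(v,y)$ is
\begin{equation}\label{slack:eq}
\slack_r(v,y)=\sum_u g_u(v,y)=\sum_u\big(\min\{t_u,r\}-c_u\big)+\gamma\big(\W(y)-\W(v)\big)\ .
\end{equation}

\begin{lemma}\label{slack:lemma}
\begin{itemize}
\item[(a)] If $P(y,u)$ avoids the ball of radius $r$ around $v$, then $\min\{t_u,r\}-c_u=r$ and $g_u(v,y)=\frac rD(D-\Delta_u)$. Otherwise, $g_u(v,y)\geq(1-\gamma)(D+\Delta_u)$.
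\item[(b)] We always have $0\leq g_u(v,y)\leq2r$ and $\min\{t_u,r\}-c_u\geq-r$.
\item[(c)] $\W^+(v)-\W^+(y)\geq(1+\tau\gamma)\big(\W(v)-\W(y)\big)+\tau\slack_r(v,y)$.
\end{itemize}
\end{lemma}
\begin{proof}
If the path avoids the ball, then $c_u=0$, $t_u\geq r$, and $D\geq r$, which gives the first claim. Suppose that it meets the ball. The interpolated function $t$ is $1$-Lipschitz along the path, starts at $D$, and ends at $t_u$. The part of the path on which $t<r$ has length $c_u$. It is preceded by a segment of length at least $\max\{D-r,0\}=(1-\gamma)D$ and followed by one of length at least $\max\{t_u-r,0\}$. Therefore
$$c_u\leq\dist(y,u)-(1-\gamma)D-\max\{t_u-r,0\}\ .$$
Substituting gives $g_u(v,y)\geq\Delta_u+(1-\gamma)D-\gamma\Delta_u$, which completes (a). Part (b) follows from (a) and $|\gamma\Delta_u|\leq\gamma D\leq r$.

For (c), we have $\W^+(v)=\W(v)+\tau\sum_u\min\{t_u,r\}$. The old paths from $y$ are still available, so $\W^+(y)\leq\W(y)+\tau\sum_uc_u$. We subtract and apply \eqref{slack:eq}.
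\end{proof}

\subsection{The statistical cost of a stretch}\label{cost:sec}

Let $\vol(v,r)$ be the number of nodes whose parent in $T_v$ lies in the ball of radius $r$ around $v$. A function of the lengths is {\em $v$-monotone} if it does not decrease when edges outside $T_v$ are lengthened.

The stretch depends on the random lengths, and it may change many more than $\vol(v,r)$ edges. The next lemma shows that for monotone functions we pay only for the tree edges. Both volumes in its statement are computed from $\ell$.

\begin{lemma}\label{cost:lemma}
Let $B\geq1$, $0<\delta\leq1$, and $\tau=\delta/(32\Lambda L\sqrt B)$. For every $v$, $r$, and $v$-monotone function $F$ with values in $[0,1]$,
$$\E\big[F(\ell)\,\mathbf 1\{\vol(v,(1+\tau)r)\leq B\}\big]\leq e^{\delta}\,\E\big[F(\ell^+)\,\mathbf 1\{\vol(v,r)\leq B\}\big]+n^{-10}\ .$$
\end{lemma}
\begin{proof}
Call $Z=(T_v,(t_u)_{u\in V})$ the {\em record} of $\ell$, and let $\Phi Z$ be the record with the same tree and distances $\Phi(t_u)$. Given $Z$, the lengths of the tree edges are determined. The other edges $e=\{a,b\}$ have independent lengths, each conditioned to exceed $|t_b-t_a|$. Let $\Psi(Z)=\E[F(\ell)\mid Z]$. The record of $\ell^+$ is $\Phi Z$. By \eqref{phi:eq}, Lemma~\ref{hazard:lemma}(b), and the monotonicity of $F$,
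\begin{equation}\label{dom:eq}
\Psi(\Phi Z)\leq\E[F(\ell^+)\mid Z]\ .
\end{equation}
Let $\mathbf P$ be the law of $Z$, let $\mathbf Q$ be the law of $\Phi^{-1}Z$, and let $\mathcal A$ be the set of records with $\vol(v,r)\leq B$. Since $\Phi(r)=(1+\tau)r$, the left-hand side of the lemma is $\E_{\mathbf Q}[\Psi(\Phi Z)\mathbf 1_{\mathcal A}]$. By \eqref{dom:eq}, it suffices to prove
\begin{equation}\label{lr:eq}
\mathbf Q\left[\mathcal A\text{ and }\ln\frac{d\mathbf Q}{d\mathbf P}>\delta\right]\leq n^{-10}\ .
\end{equation}

We view a record as a run of Dijkstra's algorithm in continuous time. An edge $e=\{a,b\}$ is live from the time $t_a$ at which its first endpoint is reached until the time $t_b$ at which the second one is. While live, it fires at some rate $\mu_e(s)$ that may depend on $a$ and $t_a$. When it fires, $b$ is reached with parent $a$. If $e(u)$ denotes the tree edge into $u$, the record has density
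\begin{equation}\label{density:eq}
\prod_{u\neq v}\mu_{e(u)}(t_u)\cdot\exp\left(-\sum_{e}\int_{t_a}^{t_b}\mu_e(s)\,ds\right)\ .
\end{equation}
The law $\mathbf P$ has rates $\mu^{\mathbf P}_e(s)=h_e(s-t_a)$. Indeed, for these rates \eqref{density:eq} is the product of the densities of the tree edges and the tail probabilities of the other edges. By a change of variables, $\mathbf Q$ has rates $\mu^{\mathbf Q}_e(s)=h_e(\Phi(s)-\Phi(t_a))\,\Phi'(s)$.

The two rates coincide when $t_a\geq r$. In all cases, by Lemma~\ref{hazard:lemma}(a), their logarithms differ by at most $(2\Lambda+2)\tau\leq4\Lambda\tau$. Thus $\xi_e(s)=1-\mu^{\mathbf P}_e(s)/\mu^{\mathbf Q}_e(s)$ vanishes when $t_a\geq r$, and
$$|\xi_e(s)|\leq\alpha\ ,\qquad\text{where }\alpha=8\Lambda\tau=\frac{\delta}{4L\sqrt B}\ .$$
Put $\nu=2L/\delta$, so that $\nu\geq1$ and $\nu\alpha\leq1/2$. Let $\mathbf R$ be the law with rates $(1+\nu\xi_e)\mu^{\mathbf Q}_e$. Write $\xi_u=\xi_{e(u)}(t_u)$ and $I=\sum_e\int_{t_a}^{t_b}\xi_e\mu^{\mathbf Q}_e\,ds$. From \eqref{density:eq},
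$$\ln\frac{d\mathbf Q}{d\mathbf P}=-\sum_{u\neq v}\ln(1-\xi_u)-I\ ,\qquad
\ln\frac{d\mathbf R}{d\mathbf Q}=\sum_{u\neq v}\ln(1+\nu\xi_u)-\nu I\ .$$
The term $I$, which is the only one that involves non-tree edges, can now be eliminated. On $\mathcal A$, at most $B$ of the $\xi_u$ are nonzero. Using $\ln(1+z)\geq z-z^2$ for $|z|\leq1/2$, we get on $\mathcal A$ that
$$\nu\ln\frac{d\mathbf Q}{d\mathbf P}-\ln\frac{d\mathbf R}{d\mathbf Q}\leq\sum_{u\neq v}(\nu+\nu^2)\,\xi_u^2\leq2\nu^2\alpha^2B\ .$$
By Markov's inequality, $\ln(d\mathbf R/d\mathbf Q)\leq L$ except with $\mathbf Q$-probability $e^{-L}=n^{-10}$. When this bound and $\mathcal A$ both hold,
$$\ln\frac{d\mathbf Q}{d\mathbf P}\leq\frac L\nu+2\nu\alpha^2B=\frac\delta2+\frac{\delta}{4L}\leq\delta\ .$$
This proves \eqref{lr:eq}.
\end{proof}

\section{Counting near-ties}\label{ties:sec}

A {\em family} is a collection of disjoint sets of nodes, called {\em cells}, that does not depend on the noise. The {\em leader} of a cell is its node of smallest $\W$, with ties broken by a fixed order of $V$. A family is {\em $(M,\theta)$-crowded} if at least $M$ of its leaders have sums within $\theta$ of that of the best leader.

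For a nonempty family and $\theta>0$, let $\pi$ be the probability distribution on the leaders with
$$\pi(v)\propto\exp(-\W(v)/\theta)\ .$$
We set $\pi(v)=0$ for all other nodes. If the family is $(M,\theta)$-crowded, then $\pi(v)\leq 3/M$ for every $v$.

For any distribution $\pi$ on the nodes and parameters $A,B,r$, define
$$\score_{A,B}(r)=\sum_{v,y}\pi(v)\pi(y)\,\mathbf 1\big\{\vol(v,r)\leq B\text{ and }\slack_r(v,y)\geq A\sqrt B\big\}\ .$$
We show that the score is small in expectation, and that it is large whenever a well-separated family is crowded.

\subsection{Large slack is rare}

\begin{lemma}\label{rare:lemma}
For every nonempty family, all $\theta,A,r_0>0$, and $B\geq1$, the distribution $\pi$ on the leaders satisfies
$$\int_{r_0}^{2r_0}\E[\score_{A,B}(r)]\,\frac{dr}{r}\leq200\,\Lambda L\,\frac{\theta}{A}+2n^{-9}\ .$$
\end{lemma}
\begin{proof}
Let $\delta=32\Lambda L\theta/A$. The claim is trivial if $\delta>1$. Otherwise take $\tau$ as in Lemma~\ref{cost:lemma}, so that $\tau=\theta/(A\sqrt B)$. Fix $v$ and $r$, consider the stretch around $v$, and let $q(v)$ be the $\pi$-mass of the nodes $y$ with $\slack_r(v,y)\geq A\sqrt B$. We claim that
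\begin{equation}\label{drop:eq}
\pi^+(v)\leq e^\delta\,\pi(v)\,(1-q(v)/2)\ .
\end{equation}
We may assume that $v$ is a leader after the stretch. By Lemma~\ref{slack:lemma}(b,c), a node that beats or ties $v$ before the stretch also does so afterwards, strictly if it did so strictly. Hence $v$ was a leader before the stretch.

For each old leader $y$, put $x_y=(\W(v)-\W(y))/\theta=\ln(\pi(y)/\pi(v))$, and let $\gamma_y$ be the value of $\gamma$ for the pair $(v,y)$. We have $\gamma_yx_y\geq\min\{x_y,0\}\geq\ln\pi(y)$. After the stretch, the leader of the cell of $y$ has sum at most $\W^+(y)$. Lemma~\ref{slack:lemma}(c) and Jensen's inequality give
\begin{align*}
\frac{\pi(v)}{\pi^+(v)}&\geq\pi(v)\sum_y\exp\left(\frac{\W^+(v)-\W^+(y)}{\theta}\right)
\geq\sum_y\pi(y)\exp\left(\tau\gamma_yx_y+\frac{\tau\slack_r(v,y)}{\theta}\right)\\
&\geq\exp\left(\tau\sum_y\pi(y)\ln\pi(y)+q(v)\right)\geq\exp\big(-\tau\ln n+q(v)\big)\ .
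\end{align*}
Since $\tau\ln n\leq\delta$ and $e^{-q}\leq1-q/2$ on $[0,1]$, we obtain \eqref{drop:eq}.

The function $\pi(v)$ is $v$-monotone, because lengthening edges outside $T_v$ preserves $\W(v)$ and decreases no other sum. Let
$$\omega(r)=\E\sum_v\pi(v)\,\mathbf 1\{\vol(v,r)\leq B\}\in[0,1]\ .$$
We apply Lemma~\ref{cost:lemma} with $F=\pi(v)$, use \eqref{drop:eq}, and sum over $v$. This yields
$$\omega((1+\tau)r)\leq e^{2\delta}\left(\omega(r)-\tfrac12\E[\score_{A,B}(r)]\right)+n^{-9}\ ,$$
and therefore
$$\tfrac12\E[\score_{A,B}(r)]\leq\omega(r)-\omega((1+\tau)r)+2\delta+n^{-9}\ .$$
The integral of $\omega(r)-\omega((1+\tau)r)$ against $dr/r$ telescopes, and is at most $\ln(1+\tau)\leq\delta$. So the integral in the lemma is at most $6\delta+2n^{-9}$.
\end{proof}

\subsection{Separated nodes have large slack}\label{geometry:sec}

This subsection does not use the noise. We begin with the inequality on triples.

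\begin{lemma}\label{triple:lemma}
Suppose that $2r\leq\dist(z,y_1)\leq\dist(z,y_2)\leq\dist(y_1,y_2)$, and that $P(z,u)$ avoids the balls of radius $r$ around $y_1$ and $y_2$. Then
$$g_u(y_1,z)+g_u(y_2,z)+g_u(y_1,y_2)\geq r/4\ .$$
For $u=z$ the first two terms are zero.
\end{lemma}
\begin{proof}
Write $D_i=\dist(z,y_i)$, $D=\dist(y_1,y_2)$, $a=\dist(z,u)$, and $a_i=\dist(y_i,u)$. By Lemma~\ref{slack:lemma}(a),
$$g_u(y_i,z)=\frac r{D_i}(D_i+a-a_i)\ ,$$
which is zero for $u=z$. All three terms are nonnegative, so we may assume that the first two are less than $r/2$. Then $a+D_i/2\leq a_i\leq a+D_i$ for $i=1,2$. For $\Delta=a_1-a_2$ we get
$$D-\Delta\geq D-D_1+D_2/2\geq D_2/2\geq D/4\ ,\qquad D+\Delta\geq D+D_1/2-D_2\geq D_1/2\geq r\ .$$
Since $D\geq2r$, Lemma~\ref{slack:lemma}(a) gives $g_u(y_1,y_2)\geq\min\{\frac rD(D-\Delta),\frac12(D+\Delta)\}\geq r/4$.
\end{proof}

\begin{lemma}\label{geometry:lemma}
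Let $N\geq30000L$. Let $\pi$ be a distribution whose support has pairwise distances at least $\rho$, with $\pi(v)\leq1/N$ for all $v$. Put
$$R=\frac{\rho N}{60000L}\ ,\qquad A=\frac{\rho}{10^8L^2}\min\left\{n\sqrt{N/m},\ N^{3/2}\right\}\ .$$
Then for $r_0=\rho/6$ or for $r_0=R/4$, the following holds. For every $r\in[r_0,2r_0]$ there is a power of two $B\in[1,2n]$ with $\score_{A,B}(r)\geq10^{-5}L^{-2}$.
\end{lemma}
\begin{proof}
Let $p=1/(100L)$, so that $pN\geq300$ and $R=p\rho N/600$. Note that $N\leq n\leq2m$.

\medskip\noindent{\bf Case 1: Some ball of radius $R$ has mass greater than $p$.}
Let $Y$ be the part of the support in this ball, and let $\pi'$ be $\pi$ conditioned on $Y$. Its atoms are at most $1/(pN)$. Take $r\in[\rho/6,\rho/3]$, and draw $v,y$ independently from $\pi'$.

Consider any shortest path. For each node of $Y$ whose ball of radius $r$ meets the path, choose a node of the path in that ball. The chosen nodes are at least $\rho/3$ and at most $2R+2r$ apart. As they lie on a shortest path, there are at most $6R/\rho+3\leq pN/50$ of them. So for fixed $y$ and $u$, the path $P(y,u)$ meets the ball around $v$ with probability at most $1/50$.

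By Markov's inequality, with probability at least $4/5$ this happens for at most $n/10$ nodes $u$. By symmetry, $\W(y)\geq\W(v)$ with probability at least $1/2$. When both events occur, \eqref{slack:eq} and Lemma~\ref{slack:lemma}(a,b) give
\begin{equation}\label{first:eq}
\slack_r(v,y)\geq0.9\,nr-0.1\,nr\geq nr/2\ .
\end{equation}

The balls of radius $r$ around the nodes of $Y$ are disjoint, and $\vol(v,r)$ is at most the sum of the degrees in the ball. Hence $\vol(v,r)$ has mean at most $2m/(pN)$, and is at most $20m/(pN)$ with probability at least $9/10$. Let $B$ be the least power of two that is at least $\min\{n,20m/(pN)\}$. Then $B\leq40m/(pN)$, and so $nr/2\geq A\sqrt B$. All three events occur with probability at least $1/5$. The score is therefore at least $p^2/5\geq10^{-5}L^{-2}$.

\medskip\noindent{\bf Case 2: Every ball of radius $R$ has mass at most $p$.}
Take $r\in[R/4,R/2]$. Classify the nodes $v$ by the least power of two that is at least $\max\{N,\vol(v,r)\}$. There are at most $L$ classes, so some class has mass at least $1/L$. Let $B$ be its value, and let $\pi'$ be $\pi$ conditioned on it. Under $\pi'$, atoms are at most $L/N$, and every ball of radius $R$ has mass at most $1/100$. We show that
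\begin{equation}\label{second:eq}
\Pr_{v,y\sim\pi'}\left[\slack_r(v,y)\geq\frac{rB}{100L}\right]\geq\frac1{100}\ .
\end{equation}
Since $B\geq N$ and $r\geq R/4$, we have $rB/(100L)\geq A\sqrt B$. So \eqref{second:eq} implies a score of at least $1/(100L^2)$.

Draw $x_1,x_2,x_3$ independently from $\pi'$. With probability at least $0.97$, their pairwise distances are at least $R\geq2r$. In that case they can be labeled $z,y_1,y_2$ as in Lemma~\ref{triple:lemma}.

Suppose first that $B\geq2N$. Then $\vol(x_i,r)>B/2$ for each $i$. For $j\neq i$, the expected fraction of the nodes counted by $\vol(x_i,r)$ that lie in the ball of radius $r$ around $x_j$ is at most $1/100$. So with probability at least $0.97-6\cdot0.04=0.73$, the triple is separated and all six fractions are at most $1/4$. Then at least $B/4$ nodes $u$ are counted by $\vol(z,r)$ and lie outside the balls around $y_1$ and $y_2$. For such a node $u$, the rest of $P(z,u)$ lies in the ball around $z$, so Lemma~\ref{triple:lemma} applies. Summing over $u$, one of the six ordered pairs in the triple has slack at least $rB/48$. The six pairs have the same distribution, and $0.73/6>1/100$, which gives \eqref{second:eq}.

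Suppose now that $B<2N$. By symmetry, the labeling $(z,y_1,y_2)=(x_1,x_2,x_3)$ is valid with probability at least $0.97/6$. Lemma~\ref{triple:lemma} with $u=z$ then gives $g_{x_1}(x_2,x_3)\geq r/4$. Hence
$$H=\sum_u\pi'(u)\,g_u(x_2,x_3)$$
has mean at least $r/25$. Since $H\leq2r$, we have $H\geq r/50$ with probability at least $1/100$. Finally, $\slack_r(x_2,x_3)\geq(N/L)H\geq BH/(2L)$, which gives \eqref{second:eq} again.
\end{proof}

\subsection{Proof of the isolation theorem}

\begin{lemma}\label{crowded:lemma}
Consider a family in which distinct cells are at base distance at least $2\rho$, and let $M\geq10^5L$. The probability that it is $(M,\theta)$-crowded is
$$\tO\left(\frac{\theta}{\sigma\rho}\left(\frac1n\sqrt{\frac mM}+M^{-3/2}\right)+n^{-9}\right)\ .$$
\end{lemma}
\begin{proof}
Take $N=M/3$, and $R$ and $A$ as in Lemma~\ref{geometry:lemma}. These do not depend on the noise. Consider the random variable
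$$\sum_{r_0\in\{\rho/6,\,R/4\}}\ \sum_{B}\ \int_{r_0}^{2r_0}\score_{A,B}(r)\,\frac{dr}r\ ,$$
where $B$ ranges over the powers of two in $[1,2n]$. By Lemma~\ref{rare:lemma}, its expectation is $\tO(\theta/(\sigma A)+n^{-9})$. If $\mathcal G$ holds and the family is crowded, then by Lemma~\ref{geometry:lemma} it is $\Omega(L^{-2})$. We conclude by Markov's inequality.
\end{proof}

The next lemma passes from the best sum to the $\kappa$th best.

\begin{lemma}\label{thin:lemma}
Let $M$ be a positive integer. Suppose that every subfamily of a family is $(M,\theta)$-crowded with probability at most $\epsilon$. Then the probability that at least $3\kappa M$ of its leaders have $\W(v)\leq\W_{(\kappa)}+\theta$ is at most $4\epsilon$.
\end{lemma}
\begin{proof}
Keep each cell independently with probability $1/(2\kappa)$, and fix lengths for which the event occurs. Fewer than $\kappa$ leaders have sums below $\W_{(\kappa)}$, and with probability at least $1/2$ none of their cells is kept. At least $2\kappa M$ leaders have sums in $[\W_{(\kappa)},\W_{(\kappa)}+\theta]$. Independently, at least $M$ of their cells are kept with probability at least $1/2$, since a binomial variable with integer mean has that mean as a median. So the random subfamily is crowded with conditional probability at least $1/4$.
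\end{proof}

\begin{proof}[Proof of Theorem~\ref{iso:thm}]
We construct families by standard ball growing \cite{LS} in the base metric, with step $\rho'=\rho/(4\log_2n)$. Start with all nodes available. Pick an available node, and let $V_i$ be the set of available nodes at base distance at most $i\rho'$ from it. Take the least $i\geq0$ with $|V_{i+1}|\leq2|V_i|$, and note that $i\leq\log_2n$. Make $V_i$ a cell, make $V_{i+1}$ unavailable, and repeat. The resulting family covers at least half of the nodes. We start again on the uncovered nodes. This partitions $V$ into at most $L$ families, in which cells have base diameter at most $\rho/2$ and are at base distance greater than $\rho'$ from each other.

On $\mathcal G$, nodes at distance greater than $\rho$ lie in different cells. So the event of the theorem implies that some family has at least $k/L$ leaders with $\W(v)\leq\W_{(\kappa)}+\theta$. Let $M=\lfloor k/(3\kappa L)\rfloor$, which is at least $10^5L$. We apply Lemma~\ref{crowded:lemma}, with $\rho'/2$ in place of $\rho$, to every subfamily. Lemma~\ref{thin:lemma} and a union bound over the families complete the proof.
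\end{proof}

\subsection{The number of single-source computations}

\begin{proof}[Proof of Theorem~\ref{main:thm}]
Correctness was shown in Lemma~\ref{alg:lemma}. Except with probability $n^{-40}$, all lengths in \eqref{model:eq} lie in $[n^{-10},n^{10}U]$. The radii used by the algorithm then belong to a fixed set of $O(\log(nU))$ powers of two, and a trial with sample size $k$ performs $\tO(k)$ SSSP computations. There are never more than $2n$ computations, so events of probability $\tO(n^{-4})$ can be ignored.

Let $k_0=\kappa^{3/4}\sqrt m/\sigma$, and note that $\kappa=O(k_0)$. Consider $k\geq\max\{k_0,10^8\kappa\ln^2n\}$. For each radius $\rho$ we apply Theorem~\ref{iso:thm} with $\theta=32n\rho\sqrt{(\ln n)/k}$. By Lemma~\ref{alg:lemma}, the trial with sample size $k$ is abandoned with probability
$$\tO\left(\frac{\sqrt{\kappa m}}{\sigma k}+\frac{\kappa^{3/2}n}{\sigma k^2}\right)=\tO\left(\frac{k_0}{k}+\frac{k_0^2}{k^2}\right)=\tO\left(\frac{k_0}k\right)\ .$$
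The next trial therefore contributes $\tO(k_0)$ to the expectation. There are $O(\log n)$ trials, and those with smaller sample sizes cost $\tO(k_0)$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{small:thm}]
Here $\sigma_0=\sigma$, so Section~\ref{noise:sec} leaves the base lengths unchanged. On $\mathcal G$, all edges have length at least $1/2$ and the diameter is at most $2D_0$. A shortest path then has at most $5D_0$ nodes.

Consider any family whose cells are single nodes of degree at most $h$, and let $M=\lceil750D_0\rceil$. Suppose that $\mathcal G$ holds and that the family is $(M,\theta)$-crowded. For $r\in[1/8,1/4]$, the ball around a leader $v$ is $\{v\}$, so $\vol(v,r)\leq h$. A fixed shortest path contains $v\sim\pi$ with probability at most $15D_0/M\leq1/50$. The argument for \eqref{first:eq} shows that $\slack_r(v,y)\geq n/16$ with probability at least $3/10$ over $v,y\sim\pi$. So $\score_{A,h}(r)\geq3/10$ for $A=n/(16\sqrt h)$. By Lemma~\ref{rare:lemma}, the family is crowded with probability $\tO(\theta\sqrt h/(\sigma n)+n^{-9})$.

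By Lemma~\ref{thin:lemma}, the same bound applies to the event that at least $h+3\kappa M$ nodes have $\W(v)\leq\W_{(\kappa)}+\theta$. The algorithm uses only radii $\rho\leq8D_0$, so we take $\theta=256nD_0\sqrt{(\ln n)/k}$. By Lemma~\ref{alg:lemma}, a trial with $k\geq h+3\kappa M$ is abandoned with probability at most $\tO(D_0\sqrt h/(\sigma\sqrt k))+O(n^{-4})$. This is at most $\delta/2$ for some $k=\tO(\kappa D_0+hD_0^2/(\sigma\delta)^2)$, when $n$ is larger than an absolute constant. The trials up to that one perform $\tO(k)$ computations.
\end{proof}

\section{A lower bound for single-source computations}\label{hard:sec}

Algorithm~\ref{main:alg} accesses the lengths only through SSSP computations. We now show that its dependence on $m$ is the best possible for such algorithms, up to logarithmic factors.

\begin{proof}[Proof of Theorem~\ref{lower:thm}]
Let $q=\lfloor\sqrt m\rfloor$, $j=\lceil n/q\rceil$, and $\beta=L^2/\sqrt q=o(1)$. The graph is a clique on $q$ hubs, with $j-1$ leaves attached to each hub. In instance $0$, all base lengths are $2$. In instance $i\in\{1,\ldots,q\}$, the clique edges at hub $i$ have base length $2e^{-\sigma\beta}$ instead.

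Condition on the event that all $|\zeta_e|\leq L$, which has probability $1-o(1)$. All lengths then lie in $[2e^{-0.2},2e^{0.1}]$, so every clique edge is a shortest path. The sum of a hub $a$ is $j\sum_{b}\ell_{ab}$, over the other hubs $b$, plus a term common to all hubs. A leaf has a larger sum than its hub. The lengths are independent, and each ranges over an interval of length $O(\sigma L)$. In instance $i\geq1$, the mean of $\sum_b\ell_{ib}$ is smaller than that of any other hub by $\Omega(\sigma\beta q)=\Omega(\sigma L^2\sqrt q)$. By Hoeffding's inequality, hub $i$ is the unique 1-median with probability $1-o(1)$.

We give the algorithm the lengths of the leaf edges for free. When it runs SSSP from a hub $a$ or from one of its leaves, we say that it probes $a$, and we reveal all clique edges at $a$. With probability $1-o(1)$, this information determines the true answers to all its computations.

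Let $k=\lfloor1/(4\beta^2)\rfloor=\Theta(\sqrt m/\log^4n)$. Stop the algorithm after $k$ probes, or just before it probes $i$. Each probe up to then reveals at most one new edge at $i$. The Kullback--Leibler divergence between the laws of that edge in instances $0$ and $i$ is $\beta^2/2$. By the chain rule and Pinsker's inequality, the stopped runs on the two instances have total variation distance at most $\sqrt{k\beta^2/4}\leq1/4$.

On instance $0$, some hub $i$ is probed or returned within $k$ probes with probability at most $(k+1)/q=o(1)$. On that instance $i$, the algorithm therefore succeeds within $k$ computations with probability at most $1/4+o(1)$. Since it succeeds with probability at least $2/3$, it performs more than $k$ computations with probability $\Omega(1)$.
\end{proof}

\section{Extensions and Comments}

\subsection{Inputs without noise}
The algorithm can add the noise itself, with $\sigma=\epsilon/(2L)$. For every graph with lengths in $[1,U]$ and every $\epsilon\in(0,1)$, we then obtain with high probability a set of lengths within a factor of $1\pm\epsilon$ of the given ones, together with an exact 1-median for them. The expected time is $\tO(m^{3/2}/\epsilon)$.

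Some polynomial dependence on $1/\sigma$ is to be expected. In an unweighted graph the sums are integers of size at most $n^2$. For $\sigma=n^{-3}$, a 1-median of the perturbed graph is therefore a 1-median of the original graph with high probability, and the hardness result of \cite{AVW} applies.

\subsection{The radius stays hard}
The radius and the 1-median are subcubic equivalent \cite{AGV}, and in sparse graphs both need quadratic time under the Hitting Set conjecture. For the radius, it is already hard to distinguish the values $2$ and $3$ \cite[Theorem 1.1]{AVW}. A perturbation with $\sigma\leq1/(100\ln n)$ changes distances by a factor of at most $e^{0.1}$ with high probability, and $2e^{0.1}<3e^{-0.1}$. So under the randomized form of the conjecture, noise of magnitude $\sigma=1/(100\ln n)$ separates the two problems: the 1-median takes $\tO(n^{3/2})$ time, and the radius still needs $n^{2-o(1)}$.

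\subsection{Limitations}
Theorem~\ref{lower:thm} does not cover algorithms that inspect the edges directly, and it does not show that our dependence on $\sigma$ or $\kappa$ is optimal. Lemma~\ref{hazard:lemma} uses the smoothness of the noise density, so our proof does not cover uniform noise on an interval. Lemma~\ref{slack:lemma} uses the symmetry of distances, so it does not cover directed graphs.

\section{Conclusion}
The quadratic hardness of the 1-median depends on precisely tuned edge lengths. After a small perturbation, the nodes that a sample of size $\tO(\sqrt m/\sigma)$ cannot tell apart from the optimum are covered, at every scale, by about as many balls as there are samples. Adaptive sampling then gives the exact answer in every graph, with a number of single-source computations whose dependence on $m$ is optimal up to logarithmic factors.

\end{document}
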